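# Horizon Analysis of Platoon Model Predictive Control: Matching Feasibility Bounds behind a Constant-Speed Leader

Claude

*Autonomous unpublished manuscript*

**Abstract**

A terminal constraint in platoon model predictive control (MPC) can be met only if the prediction horizon is long enough. Zhang and Du proposed a sufficient horizon equal to a sum of single-vehicle horizons, and left open how much simultaneous motion saves. For their model, we determine the shortest horizon that reaches the steady formation, up to an explicit additive constant independent of the platoon size and the initial state. We assume a constant leader speed strictly inside the speed limits, a positive spacing margin, uniform actuation reserves, and a braking condition on the initial speeds. We also give a closed form with a square-root error of sharp order. For vehicles without drag or lag, with equal maximum accelerations and the relative-speed coefficient chosen by Zhang and Du, one front-to-back pass decides feasibility exactly.

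## 1. Introduction

Terminal constraints are a standard means of stabilizing MPC [2], but they make the optimization infeasible when the horizon is short. Zhang and Du [1] examined this issue for $n$ connected and automated vehicles (CAVs) behind a constant-speed leader. Their Theorem 1 settles the CAVs one after another and gives the horizon $\sum_i P_{\mathbb E i}$. Their Remark 1 writes the horizon actually needed as $\max_i P_{\mathbb E i}+\pi$ and leaves $\pi$ undetermined.

Related work treats sequential feasibility without a terminal constraint [3], assumes that the horizon is long enough [4], or controls a single CAV [5]. Jovanović et al. [6] showed that saturation forces long platoons to account for their deviations from the desired absolute trajectories. Closest in method, Zhou et al. [7] built trajectories from front to back for identical vehicles under a delayed-position safety rule. They bounded the distance of these trajectories from the kinematic wave solution uniformly in the number of vehicles. Shi et al. [8] found exact deadlines for admitting one newcomer to a chain at rest with constant separations. These results do not determine the horizon in [1].

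This paper gives three results on the shortest feasible horizon $P^*$, in the setting of Section 2.

- Under assumptions (A1) and (A2) below, $N\le P^*\le N+C$. Here $N$ comes from an explicit first-order recursion, and $C$ is bounded independently of $n$ and the initial state (Theorem 1). The vehicles may be heterogeneous and may have the drag and lag omitted from the horizon analysis in [1].
- Under the same assumptions, $P^*=\Theta+O(\sqrt{1+\min\{n,\Theta\}})$ for a closed-form quantity $\Theta$. The error order cannot be reduced in general (Theorem 2).
- Without drag or lag, with relative-speed coefficient $\delta_2\le 1/2$, and with maximum accelerations nondecreasing along the platoon, one pass decides whether a given horizon is feasible (Theorem 3).

Several tools are borrowed. The closed form follows the variational view of kinematic waves [9], and square-root errors are familiar from monotone Hamilton–Jacobi schemes [10]. Smoothing trajectories by moving averages is standard [11]. Choosing the largest speed that still permits safe braking goes back to Gipps [12].

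Section 2 states the model, Section 3 proves the results, and Section 4 concludes.

## 2. MPC Model

We use scenario $\mathbb E_n$ of [1]. Vehicle $0$ has constant speed $v_0\in(v_{min},v_{max})$. For $i=1,\dots,n$, the constraints are

$$x_i(k+1)=x_i(k)+\tau v_i(k)+\tfrac{\tau^2}{2}\big(u_i(k)-\Delta u_i(k)\big),\qquad v_i(k+1)=v_i(k)+\tau\big(u_i(k)-\Delta u_i(k)\big),\tag{1}$$

$$\Delta u_i(k)=\varepsilon_iv_i(k)+\eta_iu_i(k)-\eta_iu_i(k-1),\tag{2}$$

$$a_{min,i}\le u_i(k)\le a_{max,i},\qquad v_{min}\le v_i(k)\le v_{max},\tag{3}$$

$$g_i(k):=x_{i-1}(k)-x_i(k)-L_i-\delta_1\tau v_i(k)-\delta_2\tau\big(v_i(k)-v_{i-1}(k)\big)\ge0.\tag{4}$$

Here $\delta_1\ge1$, $\delta_2\ge0$, $\varepsilon_i\ge0$, $0\le\eta_i<1$ and $a_{min,i}<0<a_{max,i}$. The desired spacing exceeds the safe distance by a margin $\delta>0$. The terminal constraint requires zero spacing and speed errors:

$$g_i(P)=\delta,\qquad v_i(P)=v_0\qquad(1\le i\le n).\tag{5}$$

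This is the target in the proof of [1, Theorem 1], so our upper bounds also apply to any terminal set containing it. The objective function does not affect feasibility.

The initial state, including $u_i(-1)$, is always assumed to satisfy (3)–(4). A horizon $P$ is *feasible* if some input sequence satisfies (1)–(5) through step $P$. The least such horizon is $P^*$.

Put

$$h=\delta_1,\qquad \gamma=\delta_2+\tfrac12,\qquad M=h+\gamma,$$

$$V=\tau(v_{max}-v_0),\qquad W=\tau(v_0-v_{min}),\qquad R=V+W,\qquad \nu=\min\{V,\delta/h\}.$$

Define the surplus gap, relative speed and position error by

$$e_i=x_{i-1}-x_i-(L_i+\delta_1\tau v_0+\delta),\qquad w_i=\tau(v_i-v_0),\qquad q_i=-\sum_{j\le i}e_j-\frac{w_i}{2},$$

with $q_0=w_0=0$. Substitution in (1) and (4) gives

$$q(k+1)=q(k)+w(k),\qquad g_i=g_i(q,w)=\delta+q_{i-1}-q_i+\gamma w_{i-1}-Mw_i.\tag{6}$$

Condition (5) becomes $q(P)=w(P)=0$. The state constraints define the convex set

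$$\mathcal C=\{(q,w):\ -W\le w_i\le V,\ g_i(q,w)\ge0\text{ for }1\le i\le n\}.$$

Sections 3.1–3.3 use the following assumptions.

**(A1)** There are $a,b>0$ such that, for every $i$,

$$a\le\tau^2\big[(1-\eta_i)a_{max,i}+\eta_ia_{min,i}-\varepsilon_iv_{max}\big],$$

$$-b\ge\tau^2\big[(1-\eta_i)a_{min,i}+\eta_ia_{max,i}-\varepsilon_iv_{min}\big].$$

**(A2)** For every $i$, either $w_i(0)+W\le Mb$ or $w_i(0)-w_{i-1}(0)\le hb$.

By (A1), every increment $w_i(k+1)-w_i(k)\in[-b,a]$ is produced by an admissible input, whatever the previous admissible input was. In particular, the platoon can remain at the target, so every $P\ge P^*$ is feasible. Without drag and lag, one may take $a=\tau^2\min_i a_{max,i}$ and $b=\tau^2\min_i|a_{min,i}|$.

Assumption (A2) holds for all initial states when $Mb\ge R$. Without drag and lag, and with $\delta_2=1/2$, this inequality is the condition imposed on $\delta_1$ in the proof of [1, Lemma 1].

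## 3. Feasibility and the Shortest Horizon

Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. For a sequence $Y(k)\in\mathbb R^n$, set $Y_0=0$, $\nabla Y(k)=Y(k+1)-Y(k)$ and $g_i[Y]=g_i(Y,\nabla Y)$.

We call $Y$ a *relaxed path* if $(Y,\nabla Y)\in\mathcal C$ at every step. Thus a relaxed path ignores only the input limits. We call $Y$ a *subsolution* if $\nabla Y_i\le V$ and $g_i[Y]\ge0$ for all $i$.

### 3.1. Sequential feasibility and comparison

Let $d_i(r)=\delta+hW+r_{i-1}-r_i$, with $r_0=0$, and let $\mathcal D=\{r:d_i(r)\ge0\text{ for all }i\}$. We have $d_i(q+Mw)=g_i(q,w)+h(w_{i-1}+W)$ and $g_i(r,-W\mathbf 1)\ge d_i(r)$. Hence

$$(q,w)\in\mathcal C\ \Rightarrow\ q+Mw\in\mathcal D,\qquad\quad r\in\mathcal D\ \Rightarrow\ (r,-W\mathbf 1)\in\mathcal C.\tag{7}$$

Subtracting a nonnegative multiple of $\mathbf 1$ preserves both membership in $\mathcal D$ and the subsolution property.

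**Lemma 1.** In $k_1=\lceil(R/b-M)_+\rceil$ feasible steps, the platoon can reach a state with $w_i+W\le Mb$ for every $i\ge1$.

**Proof.** Put $s_i=w_i+W$. At each step reduce $w_i$ by $\beta_i=\min\{b,s_i/M\}$, and set $\beta_0=0$. The speed limits are respected, and

$$g_i(k+1)-g_i(k)=(s_{i-1}-\gamma\beta_{i-1})-(s_i-M\beta_i).$$

If $s_i\le Mb$, the second bracket vanishes and the first is nonnegative. The inequality $s_i\le Mb$ also persists.

Otherwise $\beta_i=b$, and by (A2) the difference is at least $s_{i-1}-s_i+hb\ge0$. In this case $s_i-s_{i-1}$ does not increase. Thus safety and (A2) persist, and $s_i$ falls by $b$ per step until it is at most $Mb$. ∎

**Lemma 2.** Fix $i_0\ge1$, and suppose that initially $Y_i\le U_i$ for all $i\ge i_0$. Suppose that at each step, for each $i\ge i_0$, at least one of the following holds:

(a) $\nabla Y_i\le\nabla U_i$;

(b) $Y_i+M\nabla Y_i\le U_i+M\nabla U_i$;

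(c) $g_i[U]\le g_i[Y]$, and either $i>i_0$ or $i=1$.

Then $Y_i\le U_i$ for all $i\ge i_0$ throughout.

**Proof.** Let $D=U-Y$, and assume $D_i(k)\ge0$ for $i\ge i_0$. We show by induction on $i$ that $D_i+M\nabla D_i\ge0$ at step $k$. This is immediate in cases (a) and (b). In case (c), recalling $D_0=0$,

$$D_i+M\nabla D_i\ge D_{i-1}+\gamma\nabla D_{i-1}=\tfrac hM D_{i-1}+\tfrac\gamma M(D_{i-1}+M\nabla D_{i-1})\ge0.$$

Consequently $D_i(k+1)\ge(1-1/M)D_i(k)\ge0$. ∎

Define the *fastest path* $Q$ by $Q(0)=q(0)$ and, successively for $i=1,\dots,n$,

$$\nabla Q_i=\min\Big\{V,\ \frac{\delta+Q_{i-1}-Q_i+\gamma\nabla Q_{i-1}}{M}\Big\}.\tag{8}$$

This is a relaxed path. Indeed, if $(Q(k),w)\in\mathcal C$ for some $w$, induction on $i$ gives $\nabla Q(k)\ge w$, so $(Q(k),\nabla Q(k))\in\mathcal C$. By (7) and convexity, $\mathcal C$ then contains

$$(1-\tfrac1M)(Q,\nabla Q)+\tfrac1M(Q+M\nabla Q,-W\mathbf 1).$$

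The first component of this point is $Q(k+1)$, so the argument repeats.

By Lemma 2, a subsolution that starts below $Q$ stays below $Q$. Set

$$N_+=\min\{k\ge0:Q(k)\ge0\},\qquad N_-=\Big\lceil\max_i\frac{(q_i(0))_+}{W}\Big\rceil,\qquad N=\max\{N_+,N_-\}.\tag{9}$$

The zero sequence is a subsolution, so $Q(k)\ge0$ for all $k\ge N_+$. With $\nu'=\min\{V,\delta/M\}$ and $y\ge0$, the sequence $j\mapsto-(y-\nu'j)_+\mathbf 1$ is also a subsolution. Therefore

$$Q(k)\ge-y\mathbf 1\quad\Rightarrow\quad N_+\le k+\lceil y/\nu'\rceil.\tag{10}$$

In particular, $N$ is finite.

### 3.2. Feasibility of the terminal constraint

The number $N_+$ measures the time to catch up, and $N_-$ the time to fall back. The fastest path does not solve the control problem, because it may overshoot by an amount proportional to $n$ and may violate the input limits. Lemmas 3 and 4 remove the overshoot, and Lemma 5 restores the input limits. Each operation acts on all CAVs at once, so its cost does not accumulate along the platoon.

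We use the constants

$$\ell=\frac{2M^2R^2}{hW},\qquad K=\Big\lceil\frac{R}{2\min\{a,b\}}\Big\rceil,\qquad \rho=\frac{\min\{a,b,V,W,\delta\}}{4M^2},$$

$$E_0=(k_1+M+2K)W,\qquad E=E_0+\ell,\qquad \Lambda=\ln(E/\rho),$$

$$J=\Big\lceil\min\Big\{\frac E\nu+M\Lambda,\ \frac{2E}{V}(n+\Lambda)\Big\}\Big\rceil.$$

Note that $E\ge\ell\ge2MR$. Let $\phi(p)=-\ell\ln(1+e^{-p/\ell})$, a smooth version of $\min\{p,0\}$.

**Lemma 3.** Let $T\ge0$, $\theta(k)=W(T-k)$, and $Y_i=\theta+\phi(Q_i-\theta)$ for $i\ge1$. Then $Y$ is a relaxed path, $Y\le Q$, and $Y_i+M\nabla Y_i\le\theta-MW$.

**Proof.** Put $\chi(p)=p-\phi(p)=\ell\ln(1+e^{p/\ell})>0$. Then

$$0<\phi'<1,\qquad \phi'\le-\phi/\ell,\qquad 0<-\phi''=\chi''\le\chi'/\ell.\tag{11}$$

For $0\le i\le n$, let $p_i=Q_i-\theta$ and $s_i=\nabla p_i\in[0,R]$. The speed limits for $Y$ follow from $0<\phi'<1$, and $Y\le Q$ follows from $\chi>0$.

Write $\Phi_t(p,s)=\phi(p)+t(\phi(p+s)-\phi(p))$. By concavity and (11),

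$$\Phi_M(p_i,s_i)\le\phi(p_i)+Ms_i\phi'(p_i)\le(1-MR/\ell)\phi(p_i)\le0.\tag{12}$$

Since $Y_i+M\nabla Y_i=\theta-MW+\Phi_M(p_i,s_i)$, this proves the last assertion.

It remains to check safety. Put $\bar\delta=\delta+hW$ and $A=p_i+Ms_i$. Safety of $Q$ means $p_{i-1}+\gamma s_{i-1}\ge A-\bar\delta$. Also,

$$g_i[Y]\ge\bar\delta+\Phi_\gamma(p_{i-1},s_{i-1})-\Phi_M(p_i,s_i).\tag{13}$$

This is an equality for $i\ge2$. For $i=1$ it follows from $\Phi_\gamma(p,s)\le p+\gamma s$.

The first inequality in (12) and Taylor's formula give

$$\Phi_M(p_i,s_i)\le\phi(A)+\frac{M^2R^2}{2\ell}\chi'(A).$$

We also have

$$\Phi_\gamma(p_{i-1},s_{i-1})\ge\phi(A-\bar\delta)-\frac{R^2}{8\ell}\chi'(A+R).$$

For $\gamma\ge1$, this follows from $\Phi_\gamma(p,s)\ge\phi(p+\gamma s)$. For $\gamma<1$, the function $\Phi_\gamma$ is increasing in $p$. We may therefore lower $p_{i-1}$ to $A-\bar\delta-\gamma s_{i-1}$ and apply the error bound for linear interpolation.

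Substitution in (13) yields

$$g_i[Y]\ge\chi(A)-\chi(A-\bar\delta)-\frac{M^2R^2}{\ell}\chi'(A+R)\ge hW\Big[\chi'(A-hW)-\tfrac12\chi'(A+R)\Big].$$

By (11), $\chi'(A+R)\le e^{(R+hW)/\ell}\chi'(A-hW)$. Since $M\ge h+1/2$, the exponent is at most $h(h+1)/(2M^2)\le1/2$. As $e^{1/2}<2$, we obtain $g_i[Y]\ge0$. ∎

**Lemma 4.** Let $T\ge N_+$ be an integer, and let $r\in\mathcal D$ satisfy $q(0)-E_0\mathbf 1\le r\le WT\mathbf 1$. There is a relaxed path $Z$ with $Z(0)=r$ and $-\rho\mathbf 1\le Z(k)\le0$ for all $k\ge T+J$.

**Proof.** Put $\psi(k)=W(T-k)-MW$ for $k<T$, and $\psi(k)=0$ for $k\ge T$. Starting from $r$, define

$$\nabla Z_i=\min\Big\{V,\ \frac{\psi-Z_i}{M},\ \frac{\delta+Z_{i-1}-Z_i+\gamma\nabla Z_{i-1}}{M}\Big\}.\tag{14}$$

*Step 1: $Z$ is a relaxed path.* We maintain the conditions $Z(k)\in\mathcal D$ and $Z_i(k)\le W(T-k)_+$. Under these conditions, the second entry in (14) is at least $-W$. With $s_i=\nabla Z_i+W$, the third entry equals $(d_i+\gamma s_{i-1})/M-W$. Induction on $i$ gives $s_i\ge0$, so $(Z,\nabla Z)\in\mathcal C$. The conditions persist because

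$$d_i(Z(k+1))=d_i+s_{i-1}-s_i\ge(1-\tfrac1M)d_i+\tfrac hMs_{i-1}\ge0,$$

$$Z_i(k+1)\le(1-\tfrac1M)Z_i(k)+\tfrac1M\psi(k)\le W(T-k-1)_+.$$

*Step 2: the error at time $T$ is bounded.* By Lemma 2, a subsolution $Y$ with $Y_i+M\nabla Y_i\le\psi$ stays below $Z$ once it is below $Z$. Apply this on $[0,T]$ to the path of Lemma 3 shifted by $-E_0\mathbf 1$. Since $Q(T)\ge0$,

$$Z_i(T)\ge\phi(0)-E_0\ge-E.$$

*Step 3: the remaining error decays.* Count steps $j$ from time $T$. We compare $Z$ with two sequences that start at $-E\mathbf 1$.

The first is $-y(j)\mathbf 1$, where $y(0)=E$ and $y(j+1)=y(j)-\min\{\nu,y(j)/M\}$. Its common speed $w$ satisfies $w\le V$, $hw\le\delta$ and $Mw\le y$, so the comparison of Step 2 applies. At most $E/\nu$ steps subtract $\nu$, and every other step multiplies $y$ by $1-1/M$. Thus $y(j)\le\rho$ for $j\ge E/\nu+M\Lambda$.

The second has components $-y_i(j)$, where

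$$y_i(j)=E\Pr\{\mathrm{Bin}(j,\mu)<i\},\qquad \mu=V/E\le1/M.$$

Its speeds are $w_i=\mu(y_i-y_{i-1})\in[0,V]$, and $Mw_i\le y_i-y_{i-1}\le y_i$. The comparison again applies. Markov's inequality for $2^{-\mathrm{Bin}(j,\mu)}$ gives $y_i(j)\le E\,2^n(1-\mu/2)^j$. This is at most $\rho$ for $j\ge(2E/V)(n+\Lambda)$. ∎

**Lemma 5.** Let $(\hat q,\hat w)\in\mathcal C$ satisfy $\hat w_i+W\le Mb$ for all $i\ge1$. Let $Z$ be a relaxed path with

$$Z(0)=\hat q+M\hat w-2KW\mathbf 1,\qquad -\rho\mathbf 1\le Z(k)\le0\quad(k\ge k_2).$$

Then the platoon can move feasibly from $(\hat q,\hat w)$ to $(0,0)$ in $k_2+3K+\lceil M\Lambda\rceil+2$ steps.

**Proof.** Set $\tilde Z(k)=\hat q+M\hat w-kW\mathbf 1$ for integers $k\le2K$, and $\tilde Z(k)=Z(k-2K)$ for $k\ge2K$. By (7), this is a relaxed path for $k\ge0$. Define

$$X(k)=\frac1{2K+1}\sum_{|j|\le K}\tilde Z(k+j),\qquad k\ge0.$$

For $k\le K$ we have $X(k)=\tilde Z(k)$. For $k\ge K$, the pair $(X,\nabla X)$ is an average of points of $\mathcal C$. Hence $X$ is a relaxed path, and

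$$|\nabla^2X_i|\le R/(2K+1)\le\min\{a,b\}.$$

Starting from $(\hat q,\hat w)$, apply the speed increments $\alpha(k)=(\nabla X(k)-w(k))/M$. Induction gives $q+Mw=X$, and therefore

$$(q,w)(k+1)=(1-\tfrac1M)(q,w)(k)+\tfrac1M(X,\nabla X)(k),\tag{15}$$

$$\alpha(k+1)=(1-\tfrac1M)\alpha(k)+\tfrac1M\nabla^2X(k).$$

The first identity keeps the state in $\mathcal C$. Since $\alpha_i(0)=-(\hat w_i+W)/M\in[-b,0]$, the second keeps every increment in $[-b,a]$.

For $k\ge k_2+3K$, both $|X_i|$ and $|\nabla X_i|$ are at most $\rho$. After another $\lceil M\Lambda\rceil$ steps, (15) gives $|w_i|\le\rho+Re^{-\Lambda}\le2\rho$. The next position $y=q+w=X-(M-1)w$ then satisfies $|y_i|\le2M\rho$.

Finish with the two states $(y,-y)$ and $(0,0)$. Their speeds and increments have magnitude at most $4M\rho\le\min\{a,b,V,W\}$. Safety holds because

$$g_i(y,-y)=\delta+(1-\gamma)y_{i-1}+(M-1)y_i\ge\delta-4M^2\rho\ge0.\qquad∎$$

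**Theorem 1.** Under (A1) and (A2), the number $N$ in (8)–(9) satisfies

$$\boxed{N\le P^*\le N+C,}$$

where

$$C=k_1+\lceil(k_1+M)V/W\rceil+3K+J+\lceil M\Lambda\rceil+2.$$

The constant $C$ does not depend on the initial state, and

$$C\le c\min\{1+1/\delta,\ n+\ln(1+1/\delta)\}$$

for some $c$ depending only on $a,b,V,W,h,\gamma$. In particular, $C$ is bounded independently of $n$.

**Proof.** A feasible trajectory of horizon $P$ is a subsolution, so $Q(P)\ge q(P)=0$. The lower speed limit gives $q_i(0)\le WP$. Hence $P\ge N$.

For the upper bound, use Lemma 1 to reach a state $(\hat q,\hat w)$. The point $r=\hat q+M\hat w-2KW\mathbf 1$ lies in $\mathcal D$ by (7). The speed limits give

$$q(0)-E_0\mathbf 1\le r\le q(0)+(k_1+M)V\mathbf 1.$$

Lemma 4 therefore applies with $T=N+\lceil(k_1+M)V/W\rceil$. Lemma 5, with $k_2=T+J$, completes the trajectory in a total of $N+C$ steps. The estimate for $C$ follows from the definitions, since $E$ depends on neither $n$ nor $\delta$. ∎

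**Remark 1.** The restrictions cannot simply be deleted. If $v_0=v_{max}$, a surplus gap behind the leader cannot close. If $v_0=v_{min}$, a deficient gap there cannot open. If $\delta=0$, then $q_1(k+1)\le(1-1/M)q_1(k)$, so a first CAV with $q_1(0)<0$ never arrives exactly.

Now consider identical vehicles without drag or lag, with $b=\tau^2|a_{min}|$ and $Mb<R$. Make every constraint (4) tight, with CAV $n$ at $v_{max}$ and the other CAVs at $v_{min}$. Safety bounds the first speed increments by $\alpha_i\le(\gamma/M)^{i-1}W/M$ for $i<n$. Thus

$$g_n(1)\le Mb-R+(\gamma/M)^{n-1}W,$$

which is negative for large $n$. Some condition on the initial state is therefore necessary when $Mb<R$.

### 3.3. A closed form for the horizon

In this subsection, $q_i$ and $e_i$ denote initial values. The constant $c$ may change between lines and depends only on $a,b,V,W,h,\gamma,\delta$. Define

$$\Theta=\max_{1\le i\le n}\max\Big\{\frac{q_i}{W},\ \min\Big\{-\frac{q_i}{\nu},\ -\frac{q_i}{V}+\Big(1-\frac\nu V\Big)h(n-i)\Big\}\Big\}\ \ge0.\tag{16}$$

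The inner minimum describes two ways to catch up. A CAV and its followers can advance together at relative speed $\nu$, using the margin $\delta$. Alternatively, the CAV can advance at relative speed $V$, after which each follower needs extra time to close up.

With $B(t,j)=\nu t+(V-\nu)(t-hj)_+$, we have

$$\Theta\le t\quad\Longleftrightarrow\quad-B(t,n-i)\le q_i\le Wt\ \text{ for all }i.\tag{17}$$

Summing the safety constraints and using the speed limits also gives

$$q_{i+j}\le q_i+(\delta+hW)j+\gamma R\qquad(0\le i\le i+j\le n).\tag{18}$$

**Theorem 2.** Under (A1) and (A2),

$$|P^*-\Theta|\le c\sqrt{1+\min\{n,\Theta\}}.$$

If $\delta\ge hV$, then $|P^*-\Theta|\le c$. If $\delta<hV$, there is $c_0>0$ such that, for every large even $n$, some initial state satisfying (A2) has $\Theta=hn/2$ and $P^*\ge\Theta+c_0\sqrt{n/2}$.

**Proof.** By Theorem 1, it suffices to prove the first two estimates for $N$. Put $m=1+\min\{n,\Theta\}$ and $\xi=2MR/\sqrt m$.

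Let $f$ vanish on $(-\infty,-\sqrt m]$, with $f'(x)=\min\{1,1+x/\sqrt m\}$ elsewhere. Then $x_+\le f(x)\le x_++\sqrt m/2$. If $t_1,t_2,t_3$ lie in an interval of length $h+1$, then

$$\Psi:=hf'(t_1)+\gamma f'(t_2)-Mf'(t_3)\quad\text{satisfies}\quad R|\Psi|\le h\xi.\tag{19}$$

Moreover, $\Psi=0$ if that interval lies in $[0,\infty)$.

*Part 1: upper bound.* Let $T=\lceil\Theta\rceil$. For $0\le k\le T$, put $x=T-k-h(n-i)$ and

$$Y_i(k)=-\nu(T-k)-(V-\nu)f(x)-MV-\kappa(k).$$

Here $\kappa(0)=0$, and $\nabla\kappa(k)$ equals $\xi$ if $T-k<hn+1$ and zero otherwise.

By (17), $Y(0)\le q(0)$. Also $\nabla Y_i\le V$ and $Y_1\le-MV$, so $g_1[Y]\ge0$. For $i\ge2$, the mean value theorem gives

$$g_i[Y]=\delta-h\nu+h\nabla\kappa+(V-\nu)\Psi,$$

with the three points in $[x-h-1,x]$. If $\nabla\kappa=0$, this interval lies in $[0,\infty)$. Otherwise (19) applies. In both cases $g_i[Y]\ge0$.

Since $\kappa(T)\le\xi hm$, comparison gives $Q(T)\ge Y(T)\ge-c\sqrt m\,\mathbf 1$. Together with (10) and $N_-\le T$, this proves $N\le\Theta+c\sqrt m$.

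If $\nu=V$, we may take $\kappa=0$, which gives $N\le\Theta+c$. In that case $N\ge\Theta$ follows from the speed limits. From now on, assume $\nu=\delta/h<V$.

*Part 2: lower bound.* We may assume $N<\Theta$. Fix $i_0\ge1$. For $0\le j\le n-i_0$, put $x=k-hj$ and

$$U_{i_0+j}(k)=q_{i_0}+\gamma R+\delta j-Wx+Rf(x)+\kappa(k),$$

where now $\kappa(k)=\xi\min\{k,\lceil hn\rceil\}$.

By (18), $U$ starts above $Q$ on these indices. We have $\nabla U_{i_0}\ge V$. For $j\ge1$,

$$g_{i_0+j}[U]=R\Psi-h\nabla\kappa,$$

with the three points in $[x,x+h+1]$. This is nonpositive by (19), since $x\ge0$ whenever $\nabla\kappa=0$. Lemma 2 now gives $U_{i_0+j}(N)\ge Q_{i_0+j}(N)\ge0$.

Choose $j=\min\{n-i_0,\lfloor N/h\rfloor\}$. At $k=N$ we have

$$0\le x\le(N-h(n-i_0))_++h,\qquad \delta j=\nu(N-x),\qquad \kappa(N)\le\xi hm.$$

It follows that

$$-q_{i_0}\le\nu N+(V-\nu)x+c\sqrt m\le B(N,n-i_0)+c\sqrt m.$$

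The function $B$ increases in $t$ at rate at least $\nu$, and $q_{i_0}\le WN$. Since $i_0$ was arbitrary, (17) gives $\Theta\le N+c\sqrt m$.

*Part 3: sharpness.* For a feasible trajectory, put $\zeta_i(k)=q_i(k)-\delta i$ for $i\ge1$, and $\zeta_i=q_i=0$ for $i\le0$. Let $\lambda=\gamma/M$. Iterating the safety constraint along the platoon gives

$$w_i\le\frac1M\sum_{j\ge0}\lambda^j(\zeta_{i-j-1}-\zeta_{i-j}).$$

Hence $\zeta_i(k+1)\le\mathbb E\,\zeta_{i-I}(k)$, where

$$\Pr\{I=0\}=1-\frac1M,\qquad \Pr\{I=j\}=\frac{(1-\lambda)\lambda^{j-1}}{M}\quad(j\ge1).$$

This distribution has mean $1/h$ and finite positive variance. Let $S_P$ be a sum of $P$ independent copies of $I$. Iterate in time, and use $\zeta_n(P)=-\delta n$ and $\zeta_i(0)\le q_i-\delta i$. Every feasible horizon $P$ then satisfies

$$0\le\delta P/h+\mathbb E\,q_{n-S_P}.\tag{20}$$

Take $n=2l$, $w(0)=0$, and

$$q_i=-B(hl,n-i)=-\delta l-(hV-\delta)(i-l)_+\qquad(1\le i\le n).$$

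This state satisfies (3), (4) and (A2), and has $\Theta=hl$. If $P=\lfloor hl+c_0\sqrt l\rfloor$ is feasible, (20) gives

$$(hV-\delta)\,\mathbb E(l-S_P)_+\le\delta c_0\sqrt l/h+\delta l\Pr\{S_P\ge2l\}.$$

The last term is bounded, by Chebyshev's inequality. If this horizon were feasible for infinitely many $l$, the central limit theorem and Fatou's lemma would give

$$(hV-\delta)\,\mathbb E(G-c_0/h)_+\le\delta c_0/h,$$

where $G$ is centered normal with variance $h\operatorname{Var}I$. This is false for small $c_0>0$. ∎

**Corollary 1.** Fix $a,b,V,W,h,\gamma,\delta$, and consider platoons satisfying (A1) and (A2).

(i) On any family of initial states, of any sizes, $P^*$ is bounded if and only if $\max_i|\sum_{j\le i}e_j|$ is bounded.

(ii) For fixed $\bar e>0$, the largest value of $P^*$ over initial states with all $|e_i|\le\bar e$ is

$$n\max\Big\{\frac{\bar e}{V},\ \frac{h\bar e}{\bar e+\delta},\ \frac{\min\{\bar e,\delta+hW\}}{W}\Big\}+O(\sqrt n).$$

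(iii) Suppose all initial speeds equal $v_0$, and the $e_i\ge-\delta$ are independent with a fixed common law of mean zero and variance $\sigma^2\in(0,\infty)$. For a standard Brownian motion $\mathsf B$,

$$\frac{P^*}{\sqrt n}\ \xrightarrow{d}\ \sigma\max_{0\le t\le1}\max\Big\{\frac{\mathsf B_t}{\nu},-\frac{\mathsf B_t}{W}\Big\}.$$

**Proof.** (i) The speed limits, (10) and Theorem 1 give

$$\|q\|_\infty/R\le P^*\le\|q\|_\infty/\min\{\nu',W\}+C+1.$$

Each $q_i$ differs from $-\sum_{j\le i}e_j$ by at most $R/2$.

(ii) By the definition of $q_i$ and (18),

$$-\bar e\,i-c\le q_i\le\min\{\bar e,\delta+hW\}\,i+c.$$

Up to a constant, the lower profile is attained by $e_i=\bar e$ with all CAVs at $v_0$. The upper profile is attained by $e_i=-\min\{\bar e,\delta+hW\}$ with all CAVs at $v_{min}$. Both states satisfy (3), (4) and (A2).

The upper profile gives the third term. For the lower profile, put $i=tn$ in (16) and maximize

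$$\min\{\bar et/\nu,\ \bar et/V+(1-\nu/V)h(1-t)\}$$

over $[0,1]$. If $\nu<V$, the maximum occurs at $t=1$ or at the crossing point $t=\delta/(\bar e+\delta)$. These give the first two terms. If $\nu=V$, the maximum is $\bar e/V$, which dominates the second term. Rounding $tn$ costs $O(1)$, and Theorem 2 completes the proof.

(iii) Let $\Theta_t=\max_{i\le tn}\max\{q_i/W,-q_i/\nu\}$. We always have $\Theta\le\Theta_1$. Since $\|q\|_\infty/\sqrt n$ is bounded in probability, for each fixed $t<1$ we have $\Theta\ge\Theta_t$ with probability tending to one. Apply Donsker's theorem to these bounds and let $t\uparrow1$. The error in Theorem 2 is of order at most $n^{1/4}$ in probability. ∎

**Remark 2.** Theorem 1 determines the quantity in [1, Remark 1]: if $P^*=\max_iP_{\mathbb E i}+\pi$, then $\pi$ lies within $C$ of $N-\max_iP_{\mathbb E i}$. For equal positive surplus gaps, $\pi$ is linear in $n$. On the other hand, settling $n$ displaced CAVs one at a time takes at least $n$ steps, whereas $P^*$ is bounded for alternating surplus gaps $\pm\delta$ at speed $v_0$, and has order $\sqrt n$ in (iii).

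The single-vehicle formula printed in [1] also needs a correction. It divides the excess gap by $\tau v_{max}$, although a gap closes by at most $\tau(v_{max}-v_0)$ per step. For $v_0>0$ and a sufficiently large gap, that horizon is too short.

### 3.4. An exact feasibility test

The constant $C$ has not been optimized and can dominate for short platoons. We now give a test without any additive loss, under the conditions

$$\varepsilon_i=\eta_i=0,\qquad \delta_2\le\tfrac12,\qquad a_{max,1}\le\dots\le a_{max,n}.\tag{21}$$

The braking limits are arbitrary, and (A2) is not required. Put $a_i=\tau^2a_{max,i}$ and $b_i=\tau^2|a_{min,i}|$.

Fix $P\ge1$, and extend trajectories by $q(P+1)=q(P)+w(P)$. Process the CAVs from front to back. Once $q_{i-1}$ is known, define

$$H_i(k)=\sum_{l=k}^{P}\min\{W,(P-l)a_i\},\qquad F_i(l)=\delta+(1-\gamma)q_{i-1}(l)+\gamma q_{i-1}(l+1).$$

Consider the conditions

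$$q_i(l+1)+(M-1)w_i(l)\le F_i(l),\qquad q_i(l+1)\le H_i(l+1).\tag{22}$$

The first is $g_i(l)\ge0$. For $k=1,\dots,P$, choose the largest speed

$$w_i(k)\in[-W,V]\cap[w_i(k-1)-b_i,\ w_i(k-1)+a_i]$$

whose full-braking continuation $w_i(l)=\max\{-W,w_i(k)-(l-k)b_i\}$ satisfies (22) for all $k\le l\le P$. The pass fails if no such speed exists.

**Theorem 3.** Under (21), a horizon $P\ge1$ is feasible if and only if this pass does not fail and ends at $q(P)=w(P)=0$.

**Proof.** A successful pass is a feasible trajectory. Conversely, let $(\tilde q,\tilde w)$ be feasible. Since $-\tilde w_i(l)\le\min\{W,(P-l)a_i\}$, we have $\tilde q_i\le H_i$.

We prove by induction on $i$ that the pass constructs $q_i$ and that $q_i\ge\tilde q_i$ through step $P+1$. This suffices, because $\tilde q_i$ and $H_i$ both vanish at $P$ and $P+1$.

Since $\gamma\le1$, the induction hypothesis implies that $\tilde q_i$ satisfies (22). Full braking from the initial state has no larger speeds or positions, so it also satisfies (22). The first choice therefore exists, and continuing to brake always supplies the next one. Thus $q_i$ is defined and satisfies (22) for $0\le l\le P$.

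Suppose $k$ is the first index with $q_i(k+1)<\tilde q_i(k+1)$. Then $w_i(k)<\tilde w_i(k)$. Let $j\le k$ be the least nonnegative index such that

$$w_i(l+1)=w_i(l)+a_i\qquad(j\le l<k).$$

Then $w_i(j)<\tilde w_i(j)\le V$. It follows that $j\ge1$ and $w_i(j)<w_i(j-1)+a_i$. By maximality, the braking continuation from step $j$ makes one inequality in (22) tight at some $l\ge j$.

If $j=k$, then $\tilde q_i(l+1)$ is strictly above that continuation, and $\tilde w_i(l)$ is no smaller than its speed. This violates (22).

Hence $j<k$. The constructed trajectory accelerates after step $j$, so the same argument, applied to $q_i$, excludes $l>j$. One inequality is therefore tight at $l=j$.

*Case 1: $g_i(j)=0$.* The second differences of $F_i$ are at most $a_i$, by (21). Thus

$$g_i(j-1)-2g_i(j)+g_i(j+1)\le-(M-1)\big[a_i-(w_i(j)-w_i(j-1))\big]<0.$$

This contradicts $g_i(j\pm1)\ge0$.

*Case 2: $q_i(j+1)=H_i(j+1)$.* Let $D=H_i-q_i$. Since $D(j)\ge0$, we have $\nabla D(j)\le0$. The second differences of $H_i$ are at most $a_i$, so $\nabla D$ is nonincreasing on $[j,k]$. Hence

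$$q_i(k+1)\ge H_i(k+1)\ge\tilde q_i(k+1),$$

contradicting the choice of $k$. ∎

## 4. Conclusion

Under the assumptions of Section 2, the shortest feasible horizon equals the larger of a catch-up time and a fall-back time, up to a constant independent of the platoon size and the initial state. Acceleration limits, drag and lag affect only that constant. Under (21), a single pass decides feasibility exactly. The analysis does not cover a leader of varying speed, or initial states outside (A2) when (21) also fails.

## References

[1] H. Zhang and L. Du. Feasibility analysis and proof of model predictive control. arXiv:2206.11439.

[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica* 36, 2000.

[3] J. Shen, E. K. H. Kammara and L. Du. Fully distributed optimization based CAV platooning control under linear vehicle dynamics. arXiv:2103.11081.

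[4] Y. Zheng, S. E. Li, K. Li, F. Borrelli and J. K. Hedrick. Distributed model predictive control for heterogeneous vehicle platoons under unidirectional topologies. arXiv:1603.03225.

[5] A. M. I. Mahbub, V.-A. Le and A. A. Malikopoulos. A safety-prioritized receding horizon control framework for platoon formation in a mixed traffic environment. arXiv:2205.10673.

[6] M. R. Jovanović, J. M. Fowler, B. Bamieh and R. D'Andrea. On the peaking phenomenon in the control of vehicular platoons. *Systems & Control Letters* 57, 2008.

[7] F. Zhou, X. Li and J. Ma. Parsimonious shooting heuristic for trajectory control of connected automated traffic part I: theoretical analysis with generalized time geography. arXiv:1511.04810.

[8] H. Shi, T. Gao, L. Gao, M. Kuang and J. Zhu. Minimum-displacement safe admission to open formations under fixed deadlines. arXiv:2612.48141.

[9] C. F. Daganzo. A variational formulation of kinematic waves: basic theory and complex boundary conditions. *Transportation Research Part B* 39, 2005.

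[10] M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation* 43, 1984.

[11] L. Biagiotti and C. Melchiorri. FIR filters for online trajectory planning with time- and frequency-domain specifications. *Control Engineering Practice* 20, 2012.

[12] P. G. Gipps. A behavioural car-following model for computer simulation. *Transportation Research Part B* 15, 1981.
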